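\documentclass[11pt]{article}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\Si}{\operatorname{Si}}
\newcommand{\MGS}{M_{\rm GS}}
\newcommand{\dd}{\,{\rm d}}

\title{On the convergence factor of the Gauss-Seidel type iteration for the
double-exponential Sinc-collocation method: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The double-exponential Sinc-collocation method turns an initial value problem
into a dense system of nonlinear equations, which can be solved by a
Gauss-Seidel type iteration. For a bounded Lipschitz right-hand side and a
sufficiently short time interval, Yamamoto and Tanaka proved that the iteration
converges if a certain matrix has infinity norm less than one, and they bounded
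this norm explicitly. We give short, self-contained proofs of both results, with
the same hypotheses and the same constants. The row sums of the matrix obey a
scalar recurrence of Sassenfeld type. One induction on this recurrence gives the
convergence criterion, and a second gives the bound, so that no entry of an
inverse matrix has to be computed. The two analytic estimates that are needed
take a few lines each.
\end{abstract}

\section{Introduction}
We are concerned with Sinc methods for the initial value problem
\begin{equation}
\frac{{\rm d}\bm x}{{\rm d}t}=\bm f(t,\bm x)\quad(a\le t\le b),\qquad
\bm x(a)=\bm x_a\in\mathbb R^n.
\label{eq:ode}
\end{equation}
Stenger \cite{Stenger} treats this problem by Sinc approximation after a
single-exponential change of variable. Nurmuhammad et al.~\cite{NMM} use the
double-exponential (DE) transformation, and Okayama \cite{Okayama} proves almost
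exponential convergence of the DE methods for linear systems with suitably
analytic coefficients. In each of these methods, the unknown values at all the
sample points are coupled in one dense system of equations. Ogata \cite{Ogata},
working with the related IMT-DE formula, solves this system by a Gauss-Seidel
type iteration and observes very rapid convergence.

Yamamoto and Tanaka \cite{YT} explain such behavior for the DE Sinc-collocation
method. Under the boundedness, Lipschitz and short-interval conditions recalled
in Assumption~\ref{as} below, they show that the iteration converges with factor
at most $\|\MGS\|_\infty$ whenever this number is less than one, where $\MGS$ is
a matrix built from the quadrature weights and the Lipschitz constant $L$. Their
main result, \cite[Theorem~2]{YT}, is an explicit bound on $\|\MGS\|_\infty$.
For fixed $L(b-a)$, with $2N+1$ sample points and step size $\log N/N$, the bound
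is $O((\log N)^2/N)$. Their proof, the only one we know of, determines every
entry of the inverse of a majorizing triangular matrix by a calculation with
shift matrices, and then adds up these entries.

In this paper, we reprove both theorems by working with the row sums of $\MGS$
from the start. The tools are classical. The recurrence for the row sums is of
the kind introduced by Sassenfeld \cite{Sassenfeld} for the linear Gauss-Seidel
method (see Wihler \cite{Wihler} for its matrix form), and we estimate it by the
usual argument for the discrete Gronwall inequality (see, e.g., \cite{Clark}).
The theorems, and the plan of estimating the lower and upper triangular weights
separately, are due to \cite{YT}. Our contribution is the shorter derivation,
which includes shorter proofs of the estimates on the weights. Apart from
elementary calculus, the only result used without proof is Banach's fixed-point
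theorem.

Section~\ref{sec:method} recalls the equations and the iteration.
Section~\ref{sec:analysis} derives the two theorems and compares the argument
with the original one, and Section~\ref{sec:conclusion} concludes. The two
estimates on the weights are proved in Appendix~\ref{app}.

We write $\|\cdot\|_\infty$ for the maximum norm of a vector and for the maximum
absolute row sum of a matrix. The matrix $|A|$ is obtained from $A$ by taking
absolute values entrywise. Unless stated otherwise, the indices $i$ and $j$
range over $N_1,\dots,N_2$, where $N_1<N_2$ are integers, and empty sums are
zero.

\section{The DE Sinc-collocation method and its iterative solution}
\label{sec:method}
\subsection{The collocation equations}
Let $a<b$ and $h>0$. The DE transformation
\begin{equation}
\varphi(s)=\frac{b-a}{2}\tanh\left(\frac\pi2\sinh s\right)+\frac{b+a}{2}
\label{eq:phi}
\end{equation}
maps $\mathbb R$ increasingly onto $(a,b)$. The method substitutes
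$t=\varphi(s)$ in the integral form of \eqref{eq:ode} and replaces the integrand
by its Sinc interpolant on the grid $s=jh$. This leads to the equations
\begin{equation}
\bm x_i=\bm x_a+\sum_j w_{ij}\bm f(t_j,\bm x_j)\qquad(i=N_1,\dots,N_2)
\label{eq:system}
\end{equation}
for approximations $\bm x_i$ to $\bm x(t_i)$, with
\begin{equation}
t_j=\varphi(jh),\qquad w_{ij}=h\varphi'(jh)\,\sigma_{i-j},\qquad
\sigma_k=\frac12+\frac1\pi\Si(k\pi),
\label{eq:weights}
\end{equation}
where $\Si(x)=\int_0^x(\sin t)/t\dd t$. We stack the unknowns into one vector
$\bm X=(\bm x_{N_1},\dots,\bm x_{N_2})$, so that
$\|\bm X\|_\infty=\max_i\|\bm x_i\|_\infty$.

\subsection{The Gauss-Seidel type iteration}
One sweep of the iteration takes $\bm X$ to the vector $\bm Y=T(\bm X)$ whose
components are computed, in increasing order of $i$, from
\begin{equation}
\bm y_i=\bm x_a+\sum_{j<i}w_{ij}\bm f(t_j,\bm y_j)
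+\sum_{j\ge i}w_{ij}\bm f(t_j,\bm x_j).
\label{eq:sweep}
\end{equation}
The iterates are $\bm X^{(\nu+1)}=T(\bm X^{(\nu)})$ for $\nu=0,1,\dots$. The
starting vector in \cite{YT} is $\bm X^{(0)}=(\bm x_a,\dots,\bm x_a)$.

\section{Convergence analysis by a scalar recurrence}
\label{sec:analysis}
The hypotheses on $\bm f$ are those of \cite[Assumption~1]{YT}.

\begin{assumption}\label{as}
There are positive constants $\rho$, $M$ and $L$ such that, for all $t\in[a,b]$
and all $\bm x,\bm x'$ in the ball
$\mathcal B=\{\bm x\in\mathbb R^n:\|\bm x-\bm x_a\|_\infty\le\rho\}$,
\begin{itemize}
\item[(i)] $\|\bm f(t,\bm x)\|_\infty\le M$;
\item[(ii)] $\|\bm f(t,\bm x)-\bm f(t,\bm x')\|_\infty\le
L\|\bm x-\bm x'\|_\infty$;
\item[(iii)] $Mw\le\rho$, where $w=\max_i\sum_j|w_{ij}|$.
\end{itemize}
\end{assumption}

Since the weights \eqref{eq:weights} are proportional to $b-a$, condition (iii)
restricts the length of the interval.

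Split $(w_{ij})$ into its diagonal part $D$, strictly lower triangular part $E$
and strictly upper triangular part $F$. The matrix studied in \cite{YT} is
\begin{equation}
\MGS=(I-L|E|)^{-1}L(|D|+|F|).
\label{eq:MGS}
\end{equation}
Equivalently, $\MGS=L|E|\MGS+L(|D|+|F|)$. This identity expresses each row of
$\MGS$ as a nonnegative combination of the earlier rows plus a nonnegative row,
so all entries of $\MGS$ are nonnegative. Let $q_i\ge0$ be the sum of the $i$th
row. Taking row sums in the same identity gives
\begin{equation}
q_i=L\sum_{j<i}|w_{ij}|\,q_j+L\sum_{j\ge i}|w_{ij}|,
\qquad \|\MGS\|_\infty=\max_i q_i .
\label{eq:rec}
\end{equation}
We need nothing else about $\MGS$.

\subsection{Global convergence}
\label{sec:global}
In this subsection, the points $t_j\in[a,b]$ and the real weights $w_{ij}$ may
be arbitrary. Suppose that Assumption~\ref{as} holds, and let $\mathcal K$ be
the closed set of vectors $\bm X$ whose components $\bm x_i$ all lie in
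$\mathcal B$.

Let $\bm X\in\mathcal K$. If $\bm y_j\in\mathcal B$ for all $j<i$, then
\eqref{eq:sweep}, (i) and (iii) give $\|\bm y_i-\bm x_a\|_\infty\le Mw\le\rho$.
Thus $T$ maps $\mathcal K$ into itself.

Now take a second vector $\bm X'\in\mathcal K$, and put $\bm Y'=T(\bm X')$ and
$\delta=\|\bm X-\bm X'\|_\infty$. If $\|\bm y_j-\bm y_j'\|_\infty\le q_j\delta$
for all $j<i$, then \eqref{eq:sweep}, (ii) and \eqref{eq:rec} give
\[
\|\bm y_i-\bm y_i'\|_\infty
\le L\sum_{j<i}|w_{ij}|\,q_j\delta+L\sum_{j\ge i}|w_{ij}|\,\delta=q_i\delta .
\]
By induction this holds for every $i$, and therefore
\[
\|T(\bm X)-T(\bm X')\|_\infty\le\|\MGS\|_\infty\|\bm X-\bm X'\|_\infty .
\]
A fixed point of $T$ solves \eqref{eq:system}. Conversely, if $\bm X$ solves
\eqref{eq:system}, then \eqref{eq:sweep} returns $\bm y_i=\bm x_i$ for each $i$
in turn. Banach's fixed-point theorem now yields the following result, which
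contains \cite[Theorem~1]{YT}.

\begin{theorem}\label{th:conv}
Let $t_j\in[a,b]$ and $w_{ij}\in\mathbb R$ be arbitrary. Suppose that
Assumption~\ref{as} holds and that $q=\|\MGS\|_\infty<1$. Then \eqref{eq:system}
has exactly one solution $\bm X^*$ in $\mathcal K$. For every
$\bm X^{(0)}\in\mathcal K$, the iterates converge to $\bm X^*$, and for all
$\nu\ge0$,
\begin{align*}
\|\bm X^{(\nu+1)}-\bm X^*\|_\infty&\le q\,\|\bm X^{(\nu)}-\bm X^*\|_\infty,\\
\|\bm X^{(\nu)}-\bm X^*\|_\infty&\le
\frac{q^\nu}{1-q}\,\|\bm X^{(1)}-\bm X^{(0)}\|_\infty .
\end{align*}
\end{theorem}

\subsection{Rate of convergence for the DE weights}
\label{sec:rate}
We return to the weights $w_{ij}=h\varphi'(jh)\sigma_{i-j}$. We use one lemma
for each factor; both are proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:phi}
For all $s\in\mathbb R$ and $h>0$,
\[
0<\varphi'(s)\le\frac\pi4(b-a),\qquad
h\sum_{j\in\mathbb Z}\varphi'(jh)\le(b-a)(h+1).
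\]
\end{lemma}

\begin{lemma}\label{lem:sigma}
For every integer $k\ge1$, we have $|\sigma_{-k}|\le1/(\pi^2k)$ and
$|\sigma_k|\le1.1$.
\end{lemma}

Since $\sigma_0=1/2$ and $\sum_{k=1}^m1/k\le1+\log m$, the last sum in the
recurrence \eqref{eq:rec} satisfies
\begin{align*}
L\sum_{j\ge i}|w_{ij}|
&\le\frac\pi4L(b-a)h\left(\frac12+\sum_{k=1}^{N_2-N_1}\frac1{\pi^2k}\right)\\
&\le L(b-a)h\left\{\frac\pi8+\frac1{4\pi}\bigl(1+\log(N_2-N_1)\bigr)\right\}
=:\beta .
\end{align*}
For $j<i$ we have $L|w_{ij}|\le\alpha_j:=1.1Lh\varphi'(jh)$. Hence
\eqref{eq:rec} gives
\[
q_i\le r_i:=\beta+\sum_{j<i}\alpha_jq_j .
\]
The positive numbers $r_i$ start from $r_{N_1}=\beta$, and for $i<N_2$,
\begin{equation}
r_{i+1}=r_i+\alpha_iq_i\le(1+\alpha_i)r_i\le e^{\alpha_i}r_i .
\label{eq:gronwall}
\end{equation}
Consequently $\max_iq_i\le\beta\exp(\sum_j\alpha_j)$. By Lemma~\ref{lem:phi},
$\sum_j\alpha_j\le1.1L(b-a)(h+1)$. This proves the main theorem,
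\cite[Theorem~2]{YT}.

\begin{theorem}\label{th:bound}
Let $a<b$, $L>0$, $h>0$ and $N_1<N_2$. For the DE Sinc-collocation weights
\eqref{eq:weights}, the matrix \eqref{eq:MGS} satisfies
\begin{equation}
\|\MGS\|_\infty\le\exp\bigl(1.1L(b-a)(h+1)\bigr)\,L(b-a)h
\left\{\frac\pi8+\frac1{4\pi}\bigl(1+\log(N_2-N_1)\bigr)\right\}.
\label{eq:main}
\end{equation}
\end{theorem}

If Assumption~\ref{as} holds and the right-hand side of \eqref{eq:main} is less
than one, then Theorem~\ref{th:conv} shows that each sweep multiplies the error
by at most this number.

\subsection{Why the argument is shorter}
The two factors in \eqref{eq:main} correspond to the two sums in
\eqref{eq:sweep}. The error of the previous sweep enters only through the small
weights with $j\ge i$, which accounts for $\beta$. It is then carried forward
through the weights with $j<i$, and grows as a perturbation of \eqref{eq:ode}
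would. To bound this growth, it is enough to follow the accumulated quantity
$r_i$. The influence of each single sample point on each later one is not
needed.

It is these individual influences that are computed in \cite{YT}. There, $L|E|$
is majorized by a matrix $G$, the matrix $I-G$ is factored by means of shift
matrices, the entries of its inverse are found from commutation relations, and
the row sums are obtained by telescoping (Lemmas~3 and~5 there, whose proofs
form Section~4). The single line \eqref{eq:gronwall} replaces that section.

The analytic part also becomes shorter. Lemma~6 of \cite{YT} proves the
monotonicity of $\varphi'$ by a change of variable, two concavity arguments and
a division into cases, and the maximum of $\varphi'$ is found separately. Here
both come from one logarithmic derivative. Likewise, the lower and upper
triangular weights are bounded in \cite{YT} by different facts about the sine
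integral (Lemmas~2 and~7 there). Here one identity at the points $k\pi$ gives
both bounds.

\section{Conclusion}
\label{sec:conclusion}
We have derived the convergence criterion of Yamamoto and Tanaka and their bound
on the convergence factor from the scalar recurrence \eqref{eq:rec}, without
adding a hypothesis or enlarging a constant. The DE transformation enters the
bound only through Lemma~\ref{lem:phi}, and the Sinc basis only through
$\sigma_0=1/2$ and Lemma~\ref{lem:sigma}. A bound for Ogata's IMT-DE method
would require corresponding estimates of its weights, which we have not pursued.

\appendix
\section{Proofs of the two lemmas of subsection~\ref{sec:rate}}
\label{app}
The estimates themselves are known. All of them appear in \cite{YT}, where the
statement that $\varphi'$ is monotone on $[0,\infty)$ is credited to Okayama.
The constant $1.1$ goes back to Stenger \cite[Lemma~3.6.5]{Stenger}. The
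identity \eqref{eq:laplace} comes from the classical evaluation of the Dirichlet
integral. It is a special case of the representation of $\Si$ in
\cite[Section~5.2]{AS}, on which \cite[Lemma~7]{YT} is also based.

\begin{proof}[Proof of Lemma~\ref{lem:phi}]
Put $v=\frac\pi2\sinh s$. The function
$\varphi'(s)=\frac\pi4(b-a)\cosh s/\cosh^2v$ is positive and even. For $s\ge0$
we have $v\ge s$, so
\[
(\log\varphi')'(s)=\tanh s-\pi\cosh s\,\tanh v\le\tanh s-\tanh v\le0 .
\]
Thus $\varphi'$ is nonincreasing on $[0,\infty)$, and its maximum is
$\varphi'(0)=\frac\pi4(b-a)$. For $j\ne0$, the term $h\varphi'(jh)$ is at most
the integral of $\varphi'$ over the grid interval adjacent to $jh$ on the side
of the origin. Therefore
\[
h\sum_{j\in\mathbb Z}\varphi'(jh)\le h\varphi'(0)
+\int_{-\infty}^\infty\varphi'(s)\dd s
=(b-a)\left(\frac\pi4h+1\right)\le(b-a)(h+1).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sigma}]
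Insert $1/t=\int_0^\infty e^{-ut}\dd u$ into the definition of $\Si(k\pi)$. The
order of integration may be exchanged because
$\int_0^{k\pi}|\sin t|/t\dd t<\infty$, and we get
\begin{equation}
\Si(k\pi)=\int_0^\infty\!\!\int_0^{k\pi}e^{-ut}\sin t\dd t\dd u
=\int_0^\infty\frac{1-(-1)^ke^{-k\pi u}}{1+u^2}\dd u .
\label{eq:laplace}
\end{equation}
Now $\sigma_{-k}=\frac12-\frac1\pi\Si(k\pi)$. The function $1/(1+u^2)$ has
integral $\pi/2$ over $[0,\infty)$, is at most $1$, and is at most $1/2$ for
$u\ge1$. Hence
\[
|\sigma_{-k}|=\frac1\pi\int_0^\infty\frac{e^{-k\pi u}}{1+u^2}\dd u
\le\frac{1-\frac12e^{-k\pi}}{\pi^2k},
\]
which gives the first claim. The last expression is less than $0.1$. For
$k\ge2$ this is clear, and for $k=1$ it is less than $0.98/9.8$ because
$e^\pi<25$ and $\pi^2>9.8$. The second claim follows from
$\sigma_k=1-\sigma_{-k}$.
\end{proof}

\begin{thebibliography}{9}
\bibitem{Stenger}
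F.~Stenger, \emph{Numerical Methods Based on Sinc and Analytic Functions},
Springer, New York, 1993.

\bibitem{NMM}
A.~Nurmuhammad, M.~Muhammad and M.~Mori, Numerical solution of initial value
problems based on the double exponential transformation,
\emph{Publ. Res. Inst. Math. Sci.} \textbf{41} (2005), 937--948.

\bibitem{Okayama}
T.~Okayama, Theoretical analysis of Sinc-collocation methods and
Sinc-Nystr\"om methods for systems of initial value problems,
\emph{BIT Numer. Math.} \textbf{58} (2018), 199--220; see also arXiv:1304.6508.

\bibitem{Ogata}
H.~Ogata, article on solving initial value problems by the IMT-DE type
indefinite integration formula (in Japanese),
\emph{Trans. Japan Soc. Ind. Appl. Math.} \textbf{33} (2023), no.~2.

\bibitem{YT}
Y.~Yamamoto and K.~Tanaka, On solving nonlinear simultaneous equations arising
from the double-exponential Sinc-collocation method for initial value problems,
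arXiv:2601.01007 (2026).

\bibitem{Sassenfeld}
H.~Sassenfeld, Ein hinreichendes Konvergenzkriterium und eine
Fehlerabsch\"atzung f\"ur die Iteration in Einzelschritten bei linearen
Gleichungen, \emph{Z. Angew. Math. Mech.} \textbf{31} (1951), 92--94.

\bibitem{Wihler}
T.~P.~Wihler, A generalized Sassenfeld criterion and its relation to
H-matrices, \emph{Electron. Trans. Numer. Anal.} \textbf{58} (2023), 621--628.

\bibitem{Clark}
D.~S.~Clark, Short proof of a discrete Gronwall inequality,
\emph{Discrete Appl. Math.} \textbf{16} (1987), 279--281.

\bibitem{AS}
M.~Abramowitz and I.~A.~Stegun (eds.), \emph{Handbook of Mathematical
Functions}, Dover, New York, 1965.
\end{thebibliography}

\end{document}
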